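# MIXED EQUILIBRIUM RESOLVENTS, DELTA-CONVEX DUALITY MAPS AND AN ISOMORPHIC CHARACTERIZATION OF HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality map $J$, and let $C$ and $JC$ be closed and convex. Chidume, Nnakwe and Otubo use a resolvent that combines a bifunction and a convex function on $JC$ with a monotone map $A$ on $C$. We ask when this resolvent is defined on all of $E$. This holds for all data exactly when $J$ is affine on $C$. If $C$ has interior points and $E$ is not isomorphic to a Hilbert space, then, whatever the data, it fails once $A$ is shifted by any constant from a dense open subset of $E^*$. The proof rests on a geometric theorem, which also shows that a smooth Banach space whose duality map is delta-convex near the origin is isomorphic to a Hilbert space. For the data in the example of those authors, we characterize the admissible norms and find the threshold for renorming a superreflexive Banach lattice.

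**Key Words and Phrases:** Generalized mixed equilibrium problem, resolvent, duality map, delta-convex map, type and cotype.

**2020 Mathematics Subject Classification:** 47H05, 47J20, 46C15, 46B20, 46B42.

## 1. Introduction

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, $J:E\to E^*$ is its normalized duality map, and $C\subset E$ is a nonempty set such that $C$ and $JC$ are both closed and convex. By *data* we mean a triple $(f,\varphi,A)$, where $\varphi:JC\to\mathbb R$ is convex and lower semicontinuous, $A:C\to E^*$ is continuous and monotone, and $f:JC\times JC\to\mathbb R$ satisfies, for all $\xi,\eta,\zeta\in JC$:

$(A_1)$ $f(\xi,\xi)=0$;

$(A_2)$ $f(\xi,\eta)+f(\eta,\xi)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}f(\xi+t(\zeta-\xi),\eta)\le f(\xi,\eta)$;

$(A_4)$ $f(\xi,\cdot)$ is convex and lower semicontinuous.

Chidume, Nnakwe and Otubo [3] studied the problem of finding $u\in C$ such that

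$$G(u,z):=f(Ju,Jz)+\varphi(Jz)-\varphi(Ju)+\langle z-u,Au\rangle\ge0\quad\forall z\in C.\tag{1.1}$$

Each step of their algorithm evaluates the resolvent

$$T_rx=\Big\{u\in C:\ G(u,z)+\frac1r\langle u-x,Jz-Ju\rangle\ge0\ \ \forall z\in C\Big\},\qquad x\in E,\ r>0.\tag{1.2}$$

Their Lemma 3.3 shows that $T_rx$ has at most one element, but does not address whether it has one. We call the data *total* if $T_rx\ne\emptyset$ for all $x\in E$ and $r>0$. When $A=0$, totality follows from a known theorem.

**Theorem 1.1.** (Blum and Oettli [2]; Takahashi and Zembayashi [17]) *Let $g:JC\times JC\to\mathbb R$ satisfy $(A_1)$–$(A_4)$. For every $x\in E$ and $r>0$ there is $u\in C$ such that $g(Ju,Jz)+\frac1r\langle u-x,Jz-Ju\rangle\ge0$ for all $z\in C$.*

A corresponding result holds when every term is written in the variable $z$ (Zhang [20]). Problem (1.1) is different because it uses two linear structures at once: its last term is affine in $z$, while the others are convex in $Jz$. This raises the following question.

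*Can the two structures be reconciled outside Hilbert space, at least when $f$ and $\varphi$ are convex enough to dominate $A$?*

A short argument shows that all data are total only when $J$ is affine on $C$ (Theorem 3.1). It leaves open the possibility of an existence theorem under a domination hypothesis. Such a theorem should tolerate a small forcing term, so we call the data *stable* if $(f,\varphi,A+a)$ is total for every constant $a$ in some neighbourhood of $0$ in $E^*$. Stable data do exist for some norms that come from no inner product (Remark 3).

Our main result, Theorem 3.4, says that **stable data on a set $C$ with interior points can exist only if $E$ is isomorphic to a Hilbert space**. No further restriction is placed on $f$, $\varphi$ or $A$. Stability forces the second differences of $J^{-1}$ to be dominated by a monotone map, and we show by a random walk argument that this implies both type 2 and cotype 2 (Theorem 3.3).

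In Section 4 we decide when the data in the example of [3] are total. In $\ell_p$ this happens exactly on an interval with endpoints approximately $1.56$ and $2.78$, and renorming does not enlarge that interval. In Section 5 we apply Theorem 3.3 to delta-convex maps and compare it with the characterizations of Hilbert space due to Meshkov [11] and to Fabian, Whitfield and Zizler [4].

## 2. Preliminaries

We write the pairing of a space with its dual in either order. The map $J$ is a strictly monotone homeomorphism, $J(tx)=tJx$ for all real $t$, and $J^{-1}$ is the duality map of $E^*$. As usual,

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

For a map $K$ we put $\Delta_h^2K(\xi)=K(\xi+h)+K(\xi-h)-2K\xi$.

**Definition 2.1.** (Veselý and Zajíček [18]) A continuous map $K$ from an open convex subset $U$ of a Banach space into a Banach space is *delta-convex* if there is a continuous convex function $\psi$ on $U$ with $\|\Delta_h^2K(\xi)\|\le\Delta_h^2\psi(\xi)$ whenever $\xi\pm h\in U$. Equivalently, $\psi+y^*\circ K$ is convex for every functional $y^*$ of norm at most one. We say that $\psi$ *controls* $K$.

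For type, cotype, Kahane's inequality, and $p$-convex and $q$-concave lattices, see [9]. Below, $(\varepsilon_i)$ are independent random signs and $(\gamma_i)$ are independent standard Gaussian variables. We denote by $p_X$ the supremum of the types of $X$ and by $q_X$ the infimum of its cotypes. We shall use the following results.

**Lemma 2.2.** (Rockafellar [15], [16]) *Let $X$ be a smooth, strictly convex and reflexive Banach space with duality map $K$, let $B:X\to2^{X^*}$ be monotone, and let $r>0$.*

*(i) $B$ is maximal monotone if and only if $K+rB$ is onto.*

*(ii) $B$ is bounded on a neighbourhood of each interior point of its domain.*

**Lemma 2.3.** (Xu [19]) *The duality map $K$ of a smooth, uniformly convex space is uniformly monotone on each bounded set. That is, for every $\rho>0$, the quantity $\langle\xi-\eta,K\xi-K\eta\rangle$ has a positive lower bound over the pairs in that set with $\|\xi-\eta\|\ge\rho$.*

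**Lemma 2.4.** (Kwapień [8]) *A Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space.*

**Lemma 2.5.** (Maurey and Pisier [10]) *Let $X$ be a Banach space of some type $p>1$.*

*(i) $X$ has finite cotype, and $\mathbb E\|\sum\gamma_ix_i\|^2\le c_X\,\mathbb E\|\sum\varepsilon_ix_i\|^2$ for all finite families $(x_i)$ in $X$.*

*(ii) If $\dim X=\infty$, then for every $\epsilon>0$ the space $X$ contains $(1+\epsilon)$-isomorphic copies of $\ell^2_{p_X}$ and $\ell^2_{q_X}$.*

## 3. Main Results

Given data and $a\in E^*$, let $T_r^a$ be the resolvent of $(f,\varphi,A+a)$. For $\xi,\eta\in JC$ put

$$g_a(\xi,\eta)=G(J^{-1}\xi,J^{-1}\eta)+\langle J^{-1}\eta-J^{-1}\xi,a\rangle .$$

The bifunction $g_a$ always satisfies $(A_1)$–$(A_3)$, but it need not satisfy $(A_4)$. We first determine when all data are total.

**Theorem 3.1.** *The following are equivalent.*

*(i) $J$ is affine on $C$.*

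*(ii) All data on $C$ are total.*

*(iii) For every $m\in C$ there is $r>0$ such that the resolvent $T_r$ of $(0,0,J-Jm)$ is nonempty at every point of $C$.*

*If $0\in\operatorname{int}C$, these conditions hold if and only if $E$ is a Hilbert space. If $E=L_p(\mu)$ with $1<p<\infty$ and $p\ne2$, they hold if and only if $C$ lies on a line through the origin.*

*Proof.* Under (i), $g_0$ satisfies $(A_4)$, so Theorem 1.1 gives (ii). Clearly (ii) implies (iii).

Assume (iii) and let $z_0,z_1\in C$. Put $m=\frac12(z_0+z_1)$ and $x=J^{-1}\big(\frac12(Jz_0+Jz_1)\big)$. Both points lie in $C$. Let $u\in T_rx$. Averaging the inequality in (1.2) over $z=z_0$ and $z=z_1$ gives

$$\langle m-u,Ju-Jm\rangle+\tfrac1r\langle u-x,Jx-Ju\rangle\ge0 .$$

By strict monotonicity, $m=u=x$. Thus $J$ preserves midpoints on $C$, and (i) follows by continuity.

If $J$ is affine near $0$, it is linear by homogeneity. Then $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law. The converse is clear.

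Finally, let $E=L_p(\mu)$. The map $J$ is affine on every line through $0$. Suppose that $J(x+th)=x^*+th^*$ for $t\in[0,1]$, where $x$ and $h$ are linearly independent. Then $Q(t)=\|x+th\|^2$ is a polynomial of degree at most two on $[0,1]$. Since $\sqrt Q$ is convex and not affine, $Q$ has negative discriminant. Choose a point $\omega$ with $h(\omega)\ne0$ at which

$$Q(t)^{1-p/2}\,|x(\omega)+th(\omega)|^{p-1}=|x^*(\omega)+th^*(\omega)|$$

holds for all rational $t\in[0,1]$, and hence for all $t\in[0,1]$. Logarithmic differentiation shows that $(1-p/2)Q'/Q$ is a rational function with only real poles. This is impossible for $p\ne2$. $\square$

**Remark 1.** Suppose that $J$ is not affine on $C$, and take $z_0,z_1$ above with $m\ne x$. The hypotheses of [3, Theorem 3.6] hold for the data $(0,0,J-Jm)$ when every generalized $J$-nonexpansive map is taken to be $J$. Yet the algorithm started at $x$ cannot complete its first step. Existence of the resolvents must therefore be added to the hypotheses of that theorem.

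We now turn to individual data. Define $B_a:E^*\to2^E$ by

$$B_a\xi=\{w\in E:\ \langle w,\eta-\xi\rangle\le g_a(\xi,\eta)\ \ \forall\eta\in JC\}\qquad(\xi\in JC),$$

and $B_a\xi=\emptyset$ otherwise. By $(A_2)$ for $g_a$, this operator is monotone. Moreover,

$$u\in T_r^ax\iff x\in u+rB_a(Ju).\tag{3.1}$$

Hence the range of $T_r^a$ is $J^{-1}(\operatorname{dom}B_a)$ for every $r>0$.

**Lemma 3.2.** *Suppose that, for one $r>0$, the set $T_r^ax$ is nonempty for all $x\in E$. Then $(f,\varphi,A+a)$ is total and $\operatorname{int}JC\subset\operatorname{dom}B_a$.*

*Proof.* By (3.1) and Lemma 2.2(i), $B_a$ is maximal monotone and the data are total.

A lower semicontinuous convex function on $JC$ has a continuous affine minorant, and $\|J^{-1}\xi\|=\|\xi\|$. So each $\zeta\in JC$ has a constant $c_\zeta$ with

$$g_a(\xi,\zeta)\le-g_a(\zeta,\xi)\le c_\zeta(1+\|\xi\|)\qquad\forall\xi\in JC.\tag{3.2}$$

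Fix $\eta\in\operatorname{int}JC$. Lemma 2.2(i), applied to $B_a(\cdot+\eta)$, gives points $\xi_n\in JC$ such that $w_n:=nJ^{-1}(\eta-\xi_n)\in B_a\xi_n$. By (3.2),

$$n\|\eta-\xi_n\|^2=\langle w_n,\eta-\xi_n\rangle\le c_\eta(1+\|\xi_n\|),$$

so $\xi_n\to\eta$. For every $\zeta\in JC$ we also have

$$\langle w_n,\zeta-\eta\rangle\le\langle w_n,\zeta-\xi_n\rangle\le c_\zeta(1+\|\xi_n\|).$$

Since $JC-\eta$ is a neighbourhood of $0$, the uniform boundedness principle shows that $(w_n)$ is bounded. By maximal monotonicity, any weak cluster point of $(w_n)$ belongs to $B_a\eta$. $\square$

The next theorem is the geometric core of the paper. It concerns an arbitrary Banach space.

**Theorem 3.3.** *Let $X$ be a real Banach space and $U$ an open ball in $X$ with centre $\xi_0$. Let $K,W:U\to X^*$ be monotone maps with bounded ranges. Suppose that*

$$\inf\{\langle\xi-\xi_0,K\xi-K\xi_0\rangle:\ \xi\in U,\ \|\xi-\xi_0\|\ge\rho\}>0\quad\text{for every }\rho>0,\tag{3.3}$$

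*and that*

$$\|\Delta_h^2K(\xi)\|\le\langle h,W(\xi+h)-W(\xi-h)\rangle\quad\text{whenever }\xi\pm h\in U.\tag{3.4}$$

*Then $X$ is isomorphic to a Hilbert space.*

*Proof.* For $s>0$, the maps $\xi\mapsto s^{-1}(K(\xi_0+s\xi)-K\xi_0)$ and $\xi\mapsto W(\xi_0+s\xi)$ satisfy the same hypotheses. We may therefore assume that $U=\{\|\xi\|<5\}$ and $K0=0$. Fix $M,c>0$ such that

$$\|K\xi\|,\ \|W\xi\|\le M\ \text{ on }U,\qquad\langle\xi,K\xi\rangle\ge c\ \text{ for }1\le\|\xi\|\le2 .$$

We apply $K$ and $W$ only to random vectors with finitely many values, so no question of measurability arises.

**Step 1.** *If $\|h\|=1$, $t>0$, $n\in\mathbb N$ and $\eta,\eta+nth\in U$, then*

$$\Big\|\frac{K(\eta+nth)-K\eta}{nt}-\frac{K(\eta+th)-K\eta}{t}\Big\|\le2\langle h,W(\eta+nth)-W\eta\rangle.\tag{3.5}$$

Put $d_j=t^{-1}\big(K(\eta+(j+1)th)-K(\eta+jth)\big)$ and $\omega_j=\langle h,W(\eta+jth)\rangle$. The sequence $(\omega_j)$ is nondecreasing. By (3.4), $\|d_j-d_{j-1}\|\le\omega_{j+1}-\omega_{j-1}$ for $1\le j<n$. Summing gives $\|d_j-d_0\|\le2(\omega_n-\omega_0)$ for $0\le j<n$, and averaging over $j$ gives (3.5).

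If $\|\eta\|\le3$ and $t\le1$, we may choose $n$ with $1\le nt<2$. Then (3.5) yields $\|K(\eta+th)-K\eta\|\le6Mt$. Hence $K$ is Lipschitz on $\{\|\xi\|\le3\}$ with constant $L:=6M$.

**Step 2.** *$X$ has type 2.*

Let $\chi$ equal $1$ on $[0,2]$, vanish on $[3,\infty)$, and be affine on $[2,3]$. The map $\tilde K\xi=\chi(\|\xi\|)K\xi$, extended by zero, is $7M$-Lipschitz on $X$. It satisfies $\langle\xi,\tilde K\xi\rangle\ge0$ everywhere. For $S=\sum\varepsilon_ix_i$, independence gives

$$c\,\mathbb P(1\le\|S\|\le2)\le\mathbb E\langle S,\tilde KS\rangle=\sum_i\mathbb E\langle\varepsilon_ix_i,\tilde KS-\tilde K(S-\varepsilon_ix_i)\rangle\le7M\sum_i\|x_i\|^2 .$$

Suppose that $\sum\|x_i\|^2=1$, and apply this to the vectors $2^{-k}x_i$. We get $\mathbb P(2^k\le\|S\|\le2^{k+1})\le7M4^{-k}/c$ for all $k\ge0$. Hence $\mathbb E\|S\|\le1+28M/c$, and $X$ has type 2.

By Lemma 2.4 it remains to prove cotype 2. Assume from now on that $X$ does not have cotype 2.

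**Step 3.** *For each $\tau\in(0,1)$ there are an integer $m\ge2$ and a symmetric, finitely valued random unit vector $h$ whose independent copies $h_j$ satisfy*

$$\mathbb E\|h_1+\dots+h_m\|^2\le\tau^2m,\qquad\mathbb E|\langle h,x^*\rangle|\le\tau\|x^*\|\quad\forall x^*\in X^*.\tag{3.6}$$

By Step 2 and Lemma 2.5(i), there are finitely many nonzero vectors $x_i$ with $\sum\|x_i\|^2=1$ and $\mathbb E\|\sum\gamma_ix_i\|^2<\tau^2$. Choose the index $i$ with probability $\|x_i\|^2$, and let $h$ be $x_i/\|x_i\|$ multiplied by an independent random sign. Then $h$ has the same covariance as $\sum\gamma_ix_i$.

The sums $m^{-1/2}(h_1+\dots+h_m)$ lie in a finite-dimensional space and have bounded fourth moments. The central limit theorem therefore gives the first inequality for large $m$. The second follows from the first, because $m\,\mathbb E\langle h,x^*\rangle^2=\mathbb E\langle h_1+\dots+h_m,x^*\rangle^2$.

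**Step 4.** *An estimate for one random step.*

Put
$$\delta=\min\Big\{\frac14,\frac c{16M}\Big\},\qquad V=K-2\delta W .$$
These do not depend on $\tau$, and $\|V\|\le2M$ on $U$. Given $\tau$, take $h$ and $m$ from Step 3. Choose $t=\delta/n$, with $n\in\mathbb N$ so large that $mt\le\min\{\frac14,\frac c{8L}\}$. Let $Z$ be $t$ times a sum of $m-1$ independent copies of $h$, all independent of $h$. We claim that

$$\mathbb E\,\langle h,V(\xi+Z+\delta h)\rangle_+\le4M\tau\qquad\text{whenever }\|\xi\|\le\tfrac94,\tag{3.7}$$

where the subscript denotes the positive part.

Put $\eta=\xi+Z$ and $q=t^{-1}\langle h,K(\eta+th)-K\eta\rangle$. By monotonicity, $q\ge0$. The vector $Z'=Z+th$ is a sum of $m$ independent, identically distributed, centred terms, and $\mathbb E\langle h,K\eta\rangle=0$. Therefore

$$mt^2\,\mathbb Eq=\mathbb E\langle Z',K(\xi+Z')\rangle=\mathbb E\langle Z',K(\xi+Z')-K\xi\rangle\le L\,\mathbb E\|Z'\|^2\le Lmt^2\tau^2 .$$

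So $\mathbb Eq\le L\tau^2$. Testing the difference in (3.5) against $h$ gives

$$\langle h,V(\eta+\delta h)\rangle\le\langle h,V\eta\rangle+\delta q .$$

Since $\eta$ is independent of $h$, (3.6) gives $\mathbb E|\langle h,V\eta\rangle|\le2M\tau$. The left side of (3.7) is thus at most $2M\tau+\delta L\tau^2\le4M\tau$.

**Step 5.** *The contradiction.*

Let $S_k=\delta(h_1+\dots+h_k)$, where the $h_i$ are independent copies of $h$, independent of $Z$. Let $\Omega_k$ be the event $1\le\|S_k\|\le2$. On $\Omega_k$,

$$\delta\sum_{i=1}^k\langle h_i,V(S_k+Z)\rangle=\langle S_k,V(S_k+Z)\rangle\ge c-2L\|Z\|-4\delta M\ge\frac c2 .$$

On $\Omega_k$ we also have $\|S_k-\delta h_i\|\le\frac94$ for each $i$. Condition on $\xi=S_k-\delta h_i$, which is independent of $(h_i,Z)$, and apply (3.7). This gives

$$\frac c2\,\mathbb P(\Omega_k)\le k\delta\cdot4M\tau\le kM\tau.\tag{3.8}$$

On the other hand, $X$ has finite cotype by Lemma 2.5(i). So there is $N$, depending only on $X$ and $\delta$, such that any $N$ unit vectors have a signed sum of norm at least $1/\delta$. Since the $h_i$ are symmetric and independent, $\mathbb P(\|S_N\|\ge1)\ge2^{-N}$.

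The walk has steps of length $\delta<1$, so $\|S_N\|\ge1$ implies that some $\Omega_k$ with $k\le N$ occurs. By (3.8),

$$2^{-N}\le\sum_{k=1}^N\mathbb P(\Omega_k)\le\frac{2N^2M}{c}\,\tau .$$

This is false for small $\tau$. Hence $X$ has cotype 2. $\square$

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that $C$ has nonempty interior and that $E$ is not isomorphic to a Hilbert space. Let $(f,\varphi,A)$ be any data.*

*(i) There is a closed, convex, nowhere dense set $\mathcal A\subset E^*$ such that, for every $a\notin\mathcal A$ and every $r>0$, the set $T_r^ax$ is empty for some $x\in E$. In particular, no data on $C$ are stable.*

*(ii) If $E$ is separable, then for all $a$ in a dense $G_\delta$ subset of $E^*$ and all $r>0$, the range of $T_r^a$ has empty interior.*

*Proof.* For a nonempty open subset $O$ of $E^*$ contained in $JC$, put
$$\mathcal A(O)=\{a\in E^*:\ O\subset\operatorname{dom}B_a\}.$$

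**Step 1.** *$\mathcal A(O)$ is closed and convex.*

Convexity holds because $g_a$ is affine in $a$. Let $a_n\to a$ with $a_n\in\mathcal A(O)$. Fix $\xi\in O$ and choose $w_n\in B_{a_n}\xi$. For each $\eta\in JC$, the sequence $\langle w_n,\eta-\xi\rangle$ is bounded above. By the uniform boundedness principle $(w_n)$ is bounded, and any weak cluster point lies in $B_a\xi$.

**Step 2.** *$\mathcal A(O)$ has empty interior.*

Suppose that it contains the closed ball of radius $\epsilon>0$ about $a_0$. By Lemma 2.2(ii), $B_{a_0}$ has a selection $w$ with bounded range on some open ball $U\subset O$. For $\xi,\eta\in U$,

$$g_{a_0}(\xi,\eta)\le-g_{a_0}(\eta,\xi)\le\langle w(\eta),\eta-\xi\rangle.\tag{3.9}$$

Let $\xi\pm h\in U$. Whenever $B_a\xi\ne\emptyset$, the definition of $B_a$ gives

$$g_a(\xi,\xi+h)+g_a(\xi,\xi-h)\ge0.\tag{3.10}$$

Take $a=a_0+b$ with $\|b\|\le\epsilon$, and use (3.9). Then

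$$-\langle\Delta_h^2J^{-1}(\xi),b\rangle\le g_{a_0}(\xi,\xi+h)+g_{a_0}(\xi,\xi-h)\le\langle w(\xi+h)-w(\xi-h),h\rangle .$$

Taking the supremum over $b$, we obtain (3.4) with $X=E^*$, $K=J^{-1}$ and $W=w/\epsilon$. Condition (3.3) holds by Lemma 2.3. By Theorem 3.3, $E^*$ is isomorphic to a Hilbert space, and so is $E$. This contradicts the hypothesis.

**Step 3.** *Conclusion.*

Since $J$ is a homeomorphism, $\operatorname{int}JC\ne\emptyset$. By Lemma 3.2, (i) holds with $\mathcal A=\mathcal A(\operatorname{int}JC)$.

If $E$ is separable, so is $E^*$. Let $(O_n)$ be a countable base of nonempty open sets for $\operatorname{int}JC$. The complement of $\bigcup_n\mathcal A(O_n)$ is a dense $G_\delta$ set. For $a$ in this set, $\operatorname{dom}B_a$ has empty interior, and (ii) follows from (3.1). $\square$

## 4. An example

The example in [3, Section 4] is set in $\ell_p$, but its data make sense in any $E$:

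$$C=\{u:\|u\|\le1\},\qquad f(\xi,\eta)=\langle J^{-1}\xi,\eta-\xi\rangle,\qquad\varphi(\xi)=\|\xi\|,\qquad A=J.\tag{4.1}$$

Assume that $\dim E\ge2$. Let $\kappa(E)\in[1,\infty]$ be the supremum of $\phi(x,y)/\phi(y,x)$ over distinct unit vectors. Ratios of this kind define the symmetry coefficient of Bauschke, Bolte and Teboulle [1]; see also Kindermann [6].

**Theorem 4.1.** *The data (4.1) are total if and only if $\kappa(E)\le2$. In every case, $T_rx=\{0\}$ when $\|x\|\le r$.*

*Proof.* Write $x=se$ with $\|e\|=1$ and $s\ge0$. Let $H_u(z)$ be the left side of the inequality in (1.2), and put $\tilde H_u(z)=H_u(z)+\frac12\phi(z,u)$. Since $\langle z-u,Ju\rangle+\frac12\phi(z,u)=\frac12\|z\|^2-\frac12\|u\|^2$, we have

$$\tilde H_u(v)+\tilde H_v(u)=-(1+r^{-1})\langle u-v,Ju-Jv\rangle .$$

So at most one $u\in C$ satisfies $\tilde H_u\ge0$ on $C$. Every element of $T_rx$ satisfies this inequality.

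Define
$$t=\min\Big\{1,\frac{(s-r)_+}{1+2r}\Big\},\qquad\mu=\frac{s-t}r-t,\qquad u=te .$$
For $z=by$ with $\|y\|=1$ and $0\le b\le1$, direct substitution gives

$$H_u(z)=(b-t)(1+t-\mu)+\frac b2\big(\mu\,\phi(e,y)-t\,\phi(y,e)\big).\tag{4.2}$$

There are three cases:

- if $s\le r$, then $t=0$ and $0\le\mu\le1$;
- if $r<s\le1+3r$, then $\mu=1+t$;
- if $s>1+3r$, then $t=1$ and $\mu>2$.

In each case the first term of (4.2) is nonnegative and $\mu\ge2t$. Since $\phi(z,u)=(b-t)^2+bt\,\phi(y,e)$, it follows that $\tilde H_u\ge0$. Hence $u$ is the only possible element of $T_rx$.

By (4.2), $u\in T_rx$ if $s\le r$ or $\kappa(E)\le2$. Conversely, take $s=1+3r$, so that $t=1$ and $\mu=2$. Then $u\in T_rx$ means that $\phi(y,e)\le2\phi(e,y)$ for all unit vectors $y$. $\square$

To evaluate $\kappa$, define for $0\le\lambda<1$

$$\theta(\lambda)=\sup_{\tau>0}\frac{\lambda\sinh\tau+\sinh\lambda\tau}{\cosh\tau+\cosh\lambda\tau},\qquad\Theta(\lambda)=\frac{1+\theta(\lambda)}{1-\theta(\lambda)} .$$

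The quotient extends continuously to $[0,1)\times[0,\infty]$, with value $\lambda$ at $\tau=\infty$. It is less than $1$, and for $\tau>0$ its derivative in $\lambda$ is positive. Thus $\Theta$ is continuous and increases strictly from $1$ to $\infty$. Let $\lambda_*$ be the solution of $\Theta(\lambda_*)=2$. Numerically, $\lambda_*\approx0.281$.

The next lemma reduces $\ell_p$ to the symmetry coefficient of $|t|^p$, which was studied by Nilsson and Giselsson [13]. We include the calculation in the form that we need, writing $p'=p/(p-1)$.

**Lemma 4.2.** *For $1<p<\infty$ and $n\ge2$, we have $\kappa(\ell_p^n)=\kappa(\ell_p)=\Theta(|2/p-1|)$.*

*Proof.* Let $d(\alpha,\beta)=|\alpha|^p/p+|\beta|^p/p'-\alpha|\beta|^{p-1}\operatorname{sgn}\beta$. For unit vectors, $\frac12\phi(x,y)=\sum_id(x_i,y_i)$. So $\kappa$ is at most $\sup_{\alpha\ne\beta}d(\alpha,\beta)/d(\beta,\alpha)$.

For the reverse inequality, take $x=((1-|\epsilon\alpha|^p)^{1/p},\epsilon\alpha)$ and $y=((1-|\epsilon\beta|^p)^{1/p},\epsilon\beta)$. Then $\frac12\phi(x,y)=\epsilon^pd(\alpha,\beta)+O(\epsilon^{2p})$ as $\epsilon\downarrow0$.

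By homogeneity and continuity, it suffices to consider $|\alpha|^p=e^\tau$ and $|\beta|^p=e^{-\tau}$. With $\lambda=|2/p-1|$,

$$\frac{|d(\alpha,\beta)-d(\beta,\alpha)|}{d(\alpha,\beta)+d(\beta,\alpha)}=\frac{|\lambda\sinh\tau\mp\sinh\lambda\tau|}{\cosh\tau\mp\cosh\lambda\tau},$$

where the upper signs correspond to $\alpha\beta>0$. The lower signs give the supremum $\theta(\lambda)$. For the upper signs, Cauchy's mean value theorem shows that the quotient equals

$$\lambda\,\frac{\cosh\sigma-\cosh\lambda\sigma}{\sinh\sigma-\lambda\sinh\lambda\sigma}$$

for some $\sigma>0$. This is at most $\lambda\le\theta(\lambda)$, because $e^{-\sigma}\le\cosh\lambda\sigma-\lambda\sinh\lambda\sigma$. $\square$

The same bound holds in lattices. The proof uses concavification followed by duality, as in Pisier's extrapolation theorem [14].

**Lemma 4.3.** *Let $1<p<2$, and let $Y$ be a Banach lattice that is $p$-convex and $p'$-concave, both with constant one. Then $\kappa(Y)\le\kappa(\ell_p)$.*

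*Proof.* The space $Y$ is uniformly convex and uniformly smooth [9, Theorem 1.f.1]. The value $\phi(x,y)$ is continuous in $(x,y)$ and depends only on the norm of the span of $x$ and $y$. By Freudenthal's spectral theorem, any two vectors can be approximated from a common finite-dimensional sublattice. We may thus assume that $Y=\mathbb R^n$ and that the unit vectors $x,y$ have no zero coordinates. Put $x^*=Jx$ and $y^*=Jy$. The squared norm is even and strictly convex in each coordinate, so $x_ix_i^*>0$ and $y_iy_i^*>0$.

The function $\nu(u)=\||u|^{1/p}\|^p$ is a lattice norm, and it is $(p'/p)$-concave with constant one. Its dual norm $\nu^*$ is therefore $s$-convex with constant one, where $s=1/(2-p)$.

The gradient of $\nu$ at $|x|^p$ is $v=|x^*||x|^{1-p}$, and its gradient at $|y|^p$ is $w=|y^*||y|^{1-p}$. Both have $\nu^*$-norm one. Hence

$$\sum_i|x_i|^p\big((1-t)v_i^s+tw_i^s\big)^{1/s}\le1\qquad(0\le t\le1),$$

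with equality at $t=0$. Differentiating there gives $\sum_i|x_i|^pv_i^{1-s}w_i^s\le1$. Put $P_i=|x_iy_i^*|$ and $Q_i=|y_ix_i^*|$. Since $(1-p)s=1-s$, this inequality and its counterpart with $x$ and $y$ exchanged read

$$\sum_iP_i^sQ_i^{1-s}\le1,\qquad\sum_iQ_i^sP_i^{1-s}\le1 .$$

Let $\alpha_i,\beta_i$ have the signs of $x_i,y_i$, with $|\alpha_i|^p=P_i^sQ_i^{1-s}$ and $|\beta_i|^p=Q_i^sP_i^{1-s}$. Then $|\alpha_i||\beta_i|^{p-1}=P_i$ and $|\beta_i||\alpha_i|^{p-1}=Q_i$. Complete $\alpha$ and $\beta$ to unit vectors of $\ell_p$, using a different new coordinate for each. We obtain $\langle\alpha,J\beta\rangle=\langle x,Jy\rangle$ and $\langle\beta,J\alpha\rangle=\langle y,Jx\rangle$, which proves the lemma. $\square$

**Theorem 4.4.** *Let $Y$ be an infinite-dimensional superreflexive Banach lattice, and put*
$$\lambda(Y)=\max\{2/p_Y-1,\ 1-2/q_Y\}.$$
*The infimum of $\kappa$ over all equivalent uniformly convex and uniformly smooth norms on $Y$ is $\Theta(\lambda(Y))$. Consequently, some such norm makes the data (4.1) total if $\lambda(Y)<\lambda_*$, and none does if $\lambda(Y)>\lambda_*$.*

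*Proof.* Superreflexivity gives $p_Y>1$ and $q_Y<\infty$. Fix any norm of the stated kind, and let $p\in\{p_Y,q_Y\}$. By Lemma 2.5(ii), the norm of $\ell_p^2$ is a limit of norms of two-dimensional subspaces of $Y$. Their squares are convex and differentiable, so their gradients converge as well. Thus $\kappa\ge\kappa(\ell_p^2)$, and Lemma 4.2 gives $\kappa\ge\Theta(\lambda(Y))$.

Now let $1<p<2$ satisfy $2/p-1>\lambda(Y)$. Then $Y$ has type greater than $p$ and cotype less than $p'$, so it is $p$-convex and $p'$-concave [9, Theorem 1.f.7]. After renorming, both constants equal one [9, Proposition 1.d.8]. Lemmas 4.2 and 4.3 give $\kappa\le\Theta(2/p-1)$ for the new norm. Let $2/p-1$ decrease to $\lambda(Y)$. The last assertion follows from Theorem 4.1. $\square$

**Remark 2.** In $\ell_p$ the data (4.1) are total exactly when $|2/p-1|\le\lambda_*$. For $p\ne2$ in this range they are total but not stable, so the exceptional set in Theorem 3.4(i) cannot always be taken empty. The particular iteration in [3, Section 4] uses only $r\ge1$ and points of $C$. There the resolvent is identically zero by Theorem 4.1, so that iteration is defined for every $p$.

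## 5. Application to characterizations of Hilbert spaces

**Theorem 5.1.** *A real Banach space $X$ is isomorphic to a Hilbert space in each of the following cases.*

*(i) Some open ball of $X$ carries a uniformly monotone delta-convex map into $X^*$.*

*(ii) $X$ is smooth and its duality map is delta-convex on a ball about the origin.*

*Conversely, a space isomorphic to a Hilbert space satisfies (i), and satisfies (ii) after renorming.*

*Proof.* Let $K$ be the given map and let $\psi$ control it. On a smaller concentric ball, both $K$ and $\partial\psi$ are bounded. Any selection $W$ of $\partial\psi$ is monotone and satisfies
$$\Delta_h^2\psi(\xi)\le\langle h,W(\xi+h)-W(\xi-h)\rangle ,$$
so (3.4) holds. Condition (3.3) follows from uniform monotonicity in case (i), and from $\langle\xi,K\xi\rangle=\|\xi\|^2$ in case (ii). Now apply Theorem 3.3. For the converse, use the duality map of an equivalent Hilbert norm, which is linear. $\square$

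When $f=0$ and the origin is an interior point of $C$, delta-convexity is exactly the property of the given norm that permits stable data.

**Theorem 5.2.** *Let $0\in\operatorname{int}C$. There are stable data of the form $(0,\varphi,A)$ on $C$ if and only if $J^{-1}$ is delta-convex on $E^*$.*

*Proof.* Suppose that $\psi$ controls $J^{-1}$, and consider the data $(0,\psi|_{JC},0)$. For $\|a\|\le1$, the function $\psi+\langle J^{-1}(\cdot),a\rangle$ is continuous and convex. So $g_a$ satisfies $(A_1)$–$(A_4)$, and Theorem 1.1 shows that the data are stable.

Conversely, suppose that $(0,\varphi,A+a)$ is total whenever $\|a\|\le2\epsilon$. Choose an open ball $U\subset JC$ about $0$ on which $\|AJ^{-1}\xi-A0\|\le\epsilon$. The function $\psi=\varphi+\langle J^{-1}(\cdot),A0\rangle$ is continuous on $U$.

Let $\xi\pm h\in U$ and $\|b\|\le\epsilon$. By Lemma 3.2, inequality (3.10) holds with $a=A0-AJ^{-1}\xi+b$. It reads
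$$\Delta_h^2\psi(\xi)+\langle\Delta_h^2J^{-1}(\xi),b\rangle\ge0 .$$
Thus $\psi$ is convex and $\psi/\epsilon$ controls $J^{-1}$ on $U$.

The function $\psi_0(\xi)=\lim_{t\downarrow0}t^{-1}(\psi(t\xi)-\psi(0))$ is continuous and convex on $E^*$. Since $J^{-1}$ is homogeneous, $\psi_0/\epsilon$ controls it on all of $E^*$. $\square$

**Remark 3.** In Theorems 3.4 and 5.1, "isomorphic" cannot be replaced by "isometric". Let $E=\ell_{4/3}^n$ with $n\ge2$, and let $|\cdot|$ be the Euclidean norm. The map $J^{-1}\xi=\|\xi\|_4^{-2}(\xi_i^3)_i$ is homogeneous of degree one and smooth away from $0$. For $\|a\|\le1$, the Hessian of $\langle J^{-1}(\cdot),a\rangle$ at $\xi\ne0$ therefore annihilates $\xi$ and has norm at most $M/|\xi|$, with $M$ independent of $a$ and $\xi$.

The Hessian of $|\cdot|$ is $|\xi|^{-1}$ times the orthogonal projection onto $\xi^\perp$. So $M|\cdot|+\langle J^{-1}(\cdot),a\rangle$ is convex on every line that misses $0$, and by continuity on every line. Hence $J^{-1}$ is delta-convex, and stable data exist on the unit ball of $E$.

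**Remark 4.** Our results are related to earlier work as follows.

(1) Meshkov [11] and Fabian, Whitfield and Zizler [4] show that $X$ is isomorphic to a Hilbert space under second-order smoothness assumptions on both $X$ and $X^*$. Theorem 5.1(ii) makes an assumption on $X$ alone. Differentiability of the norm of $X$ could not serve in its place, since the duality map of $\ell_4$ is real analytic away from $0$.

(2) That Lipschitz smoothness gives type 2 is classical (see [4]), and Step 2 of Theorem 3.3 is a version of this fact. The new point is that control of second differences also gives cotype 2. Steps 4 and 5 use the leave-one-out identity familiar from Stein's method. The idea of leaving a ball by small steps that a smooth object barely detects goes back to Kurzweil [7].

(3) Kalton, Konyagin and Veselý [5] connected delta-convexity with probability in Banach spaces, by characterizing delta-convex quadratic forms through martingales. We know of no earlier result that derives Hilbertian structure from delta-convexity of a duality map.

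(4) It is known that duality maps need not preserve convexity outside Hilbert space; see Németh [12] for cones. Theorem 3.1 is an obstruction of that isometric kind and uses specially chosen data. Theorem 3.4 applies to all data on a set with interior points, and persists under every equivalent uniformly convex and uniformly smooth norm.
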